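\documentclass[amssymb,amsmath,aps,pre,twocolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,mathrsfs,bm}
\usepackage{hyperref}

\newcommand{\ed}{\mathrm{d}}
\newcommand{\tp}{\tau_\mathrm{p}}
\newcommand{\tauc}{\tau_\mathrm{c}}
\newcommand{\tc}{t_\mathrm{c}}
\newcommand{\tin}{t_\mathrm{in}}
\newcommand{\Kc}{K_\mathrm{c}}
\newcommand{\xc}{x_\mathrm{c}}
\newcommand{\kq}{\kappa_\mathrm{q}}
\newcommand{\Veq}{V_\mathrm{eq}}
\newcommand{\cost}{\mathscr{C}}
\newcommand{\rate}{\mathscr{V}}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\arccoth}{arccoth}

\begin{document}

\title{Straight-line proof of the classification of finite-time transitions\\
in one-dimensional linear-quadratic control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Meibohm, Monter, Bechinger, and Loos recently sorted the optimal control
problems of an overdamped particle with one-dimensional linear dynamics, a
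quadratic running cost, and a terminal penalty into parabolic, hyperbolic, and
elliptic classes. We give a short proof of their classification and of its
consequences. A single change of variables, chosen to leave both endpoints in
place, turns every such problem into free motion, up to the time at which the
elliptic cost becomes unbounded. The optimal path is then a straight line, so
the protocol, its cost, and its global optimality follow from one identity for
all three classes. For smooth even penalties we recover the critical times and,
when the fourth derivative at the origin is positive, the mean-field exponent.
We state a condition on the penalty under which this bifurcation concerns the
global minimum. Finally, a reversal and uniform rescaling of time identifies the
parabolic and hyperbolic costs, but not the elliptic one, with the rate
functions of free and harmonic relaxation, up to endpoint terms.
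\end{abstract}

\maketitle

% =========================================================
\section{Introduction}
\label{sec:intro}
% =========================================================

Moving a Brownian particle in a finite time costs energy, and the cheapest way
of doing so is a basic question of stochastic thermodynamics~\cite{Sch07}. When
the final position is free but penalized, the answer can change abruptly with
the time available. A particle heading for an obstacle is best left alone if
time is short, and is best steered to one side otherwise~\cite{Kap05,Letter}.
Similar changes occur in the most likely history of a relaxing system. They are
known as Gibbs--non-Gibbs transitions~\cite{Red12,Hol13} or finite-time
dynamical phase transitions~\cite{Mei22}.

Meibohm, Monter, Bechinger, and Loos~\cite{MMBL} gave a general theory of such
transitions for one-dimensional linear dynamics and quadratic running costs with
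a positive weight on the control. In the precise form proved here, their main
result has four parts.
\begin{enumerate}
\item[(i)] Up to linear canonical transformations and a change of the unit of
time, the control Hamiltonians form exactly three classes, labeled by the sign
of their determinant.
\item[(ii)] For durations below a time $\tin$, which is finite only in the
elliptic class, any two endpoints are joined by a unique optimal path. Its
protocol and cost are given by Eqs.~\eqref{eq:solution}. From $\tin$ on, the
cost with a free endpoint is unbounded below.
\item[(iii)] For a smooth even penalty and a start at the origin, zero control
loses local optimality at the critical time~\eqref{eq:tcs}, whenever that time
exists. If the penalty has a positive fourth derivative at the origin, two local
minima branch off with exponent $1/2$. Under the further
condition~\eqref{eq:G}, they are the global minima just after the transition,
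and the optimal cost acquires a kink.
\item[(iv)] After a reversal and uniform rescaling of time, parabolic and
hyperbolic costs equal the rate functions of free and harmonic relaxation, up to
quadratic endpoint terms. Elliptic costs have no such counterpart.
\end{enumerate}
Two qualifications are not explicit in Ref.~\cite{MMBL}: the change of time unit
in (i), and the condition for global optimality in (iii). We show that the
statements fail if these are omitted.

The derivation in Ref.~\cite{MMBL} introduces a Lagrange multiplier and a gauge
parameter, and solves a boundary-value problem for a symplectic propagator that
is computed class by class. This yields stationary paths. A shorter route can be
assembled from known tools. One eliminates the control~\cite{Sch07,Joi25},
solves the Euler--Lagrange equation, and evaluates the action on the solution.
One then proves minimality by a separate study of the second variation or of
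conjugate times~\cite{Gel63,Mor21,Agr13}.

In this paper, we replace everything after the elimination of the control by one
identity, Eq.~\eqref{eq:main}. It writes the cost of an \emph{arbitrary} path as
the claimed minimum plus the integral of a square. No stationarity condition is
used to find the path, and no second variation is needed to certify it.

The substitution behind the identity is classical. It is Jacobi's device for the
second variation~\cite{Gel63}, combined with the change of clock by which
Niederer and Arnold map an oscillator to a free particle~\cite{Nie73,Arn83}; see
Refs.~\cite{Zha21,Alc26} for recent accounts. Finding global minimizers by a
change of variables is the idea of Leitmann's direct method~\cite{Lei67,Sil06},
and the straight-line argument for free diffusion appears in Ref.~\cite{Hol13}.
Our contribution is to apply the substitution to the controlled path itself,
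with a scale factor equal to one at \emph{both} ends of the protocol. With this
choice the endpoints and the obstacle are undeformed, and all classes are solved
by the same few lines.

Section~\ref{sec:model} fixes the model. Parts (i) and (ii) are proved in
Sec.~\ref{sec:reduction}, part (iii) in Sec.~\ref{sec:transition}, and part (iv)
in Sec.~\ref{sec:mapping}. We discuss the method in Sec.~\ref{sec:discussion}
and conclude in Sec.~\ref{sec:conclusion}. The Appendix treats obstacles without
reflection symmetry. The proofs use only calculus.

% =========================================================
\section{Model}
\label{sec:model}
% =========================================================

We start from the linearized model of Ref.~\cite{MMBL} and largely keep its
notation.

\subsection{Mean dynamics}

An overdamped particle with friction coefficient $\gamma$ sits in a harmonic
trap of stiffness $\kappa$ and center $\lambda(t)$. Its mean position $u(t)$
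obeys
\begin{equation}\label{eq:dyn}
\tp\,\dot u=\lambda-u,\qquad u(0)=u_0,
\end{equation}
for $0\le t\le t_f$, with $\tp=\gamma/\kappa$. We admit all square-integrable
protocols. By Eq.~\eqref{eq:dyn}, they correspond one to one to the absolutely
continuous paths from $u_0$ with square-integrable velocity. The variance of the
position does not depend on the protocol and is taken to be stationary. The
noise-averaged terminal penalty is therefore a fixed function $\tilde V$ of
$u_f=u(t_f)$.

\subsection{Cost functional}

With $\bm v=(u,\lambda)^{\sf T}$, the mean cost is
\begin{equation}\label{eq:cost}
\int_0^{t_f}\!\ed t\,\bm v^{\sf T}\mathbb C\bm v
+\bm v_f^{\sf T}\mathbb B^f\bm v_f-\bm v_0^{\sf T}\mathbb B^0\bm v_0
+\tilde V(u_f),
\end{equation}
where $\mathbb C$ and $\mathbb B^{f,0}$ are symmetric matrices and $C_{22}>0$.

\paragraph*{Endpoint values.}
The two numbers $\lambda_{f,0}$ affect neither the path nor the integral. As in
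Ref.~\cite{MMBL}, each is set to the stationary point of its boundary
term,\footnote{This is a minimum for $B^f_{22}>0$ and for $B^0_{22}<0$.
Otherwise it is a prescription. For the mean work at $t=0$, it says that the
particle starts in equilibrium with the trap. The ill-posed case
$B_{22}=0\ne B_{12}$ is excluded, as it is in Ref.~\cite{MMBL}.} which is
$\lambda=-B_{12}u/B_{22}$. The boundary terms become $b_fu_f^2-b_0u_0^2$, with
$b=B_{11}-B_{12}^2/B_{22}$. If $B_{12}=B_{22}=0$, the endpoint value is
arbitrary and $b=B_{11}$.

\paragraph*{Examples.}
The mean work has $C_{11}=0$, $C_{22}=-2C_{12}=\kappa/\tp$,
$\lambda_{f,0}=u_{f,0}$, and $b_{f,0}=-\kappa/2$. The standard obstacle is the
double well $V_0[(x/x_\mathrm{m})^2-1]^2/4$ with $V_0>0$. Gaussian averaging
changes only its constant and quadratic coefficients.

% =========================================================
\section{Reduction to Free Motion}
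\label{sec:reduction}
% =========================================================

\subsection{Elimination of the control}

Inserting $\lambda=u+\tp\dot u$ into the running cost gives
\begin{equation}\label{eq:lagr}
\bm v^{\sf T}\mathbb C\bm v=\frac{\dot u^2}{2\xi}+\alpha u\dot u-\frac{\zeta}{2}u^2,
\end{equation}
where
\begin{gather}
\xi=\frac1{2C_{22}\tp^2}>0,\qquad \alpha=2\tp(C_{12}+C_{22}),\nonumber\\
\zeta=-2(C_{11}+2C_{12}+C_{22}).
\end{gather}
The middle term of Eq.~\eqref{eq:lagr} integrates to $\alpha(u_f^2-u_0^2)/2$.
We drop the constant $-(b_0+\alpha/2)u_0^2$ and define the effective penalty
$V(x)=\tilde V(x)+(b_f+\alpha/2)x^2$, following the convention of
Ref.~\cite{MMBL}. It remains to minimize $A[u]+V(u_f)$, where
\begin{equation}\label{eq:A}
A[u]=\frac1{2\xi}\int_0^{t_f}\!\ed t\,(\dot u^2-ku^2),\qquad k=\zeta\xi .
\end{equation}
For the mean work, $\xi=1/(2\gamma)$, $k=0$, and $V=\tilde V$.

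\subsection{The three classes}

The control Hamiltonian is the Legendre transform of Eq.~\eqref{eq:lagr},
\begin{equation}
\mathscr H=\max_{\dot u}\big(\mu\dot u-\bm v^{\sf T}\mathbb C\bm v\big)
=\frac\xi2(\mu-\alpha u)^2+\frac\zeta2u^2 .
\end{equation}
Its Hessian $\mathbb H$ has determinant $k$. For any $a>0$, the map $u'=u/a$,
$\mu'=a(\mu-\alpha u)$ has unit determinant and is thus canonical. The choice
$a^2=\xi$ gives $\mathscr H=(\mu'^2+ku'^2)/2$. Since linear canonical maps
preserve $\det\mathbb H$, two control Hamiltonians are related by such a map if
and only if they have the same $k$.

Changing the unit of time multiplies $\mathscr H$ by an arbitrary positive
constant, and $k$ by its square. Only $\eta=\operatorname{sgn}k
=\operatorname{sgn}\zeta$ survives. Hence there are exactly three classes:
parabolic ($\eta=0$), hyperbolic ($\eta=-1$), and elliptic ($\eta=1$). This
proves (i), a two-dimensional instance of Williamson's normal
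forms~\cite{Wil36}.

For $k\ne0$, put $\tauc=|k|^{-1/2}$. The choice $a^2=\xi\tauc$ gives the normal
form $(\mu'^2+\eta u'^2)/(2\tauc)$ of Ref.~\cite{MMBL}. The parabolic problems
are those for which $A$ is invariant under translations of $u$, and all of them
are canonically equivalent to the mean work.

\subsection{Optimal protocols and their cost}
\label{sec:identity}

The class enters only through the function
\begin{equation}\label{eq:S}
S(t)=\begin{cases}
t,&\eta=0,\\
\tauc\sinh(t/\tauc),&\eta=-1,\\
\tauc\sin(t/\tauc),&\eta=1,
\end{cases}
\end{equation}
which satisfies $\ddot S=-kS$, $S(0)=0$, and $\dot S(0)=1$. It is positive on
$(0,\tin)$, where $\tin=\pi\tauc$ for $\eta=1$ and $\tin=\infty$ otherwise. Let
$0<t_f<\tin$, and write $S_f=S(t_f)$ and $\dot S_f=\dot S(t_f)$.

\paragraph*{Change of variables.}
Define a scale factor, a new position, and a new clock by
\begin{equation}\label{eq:change}
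\rho(t)=\frac{S(t)+S(t_f-t)}{S_f},\qquad y=\frac u\rho,\qquad \sigma=\frac S\rho .
\end{equation}
The factor $\rho$ is positive on $[0,t_f]$ and satisfies $\ddot\rho=-k\rho$, with
\begin{equation}\label{eq:ends}
\rho(0)=\rho(t_f)=1,\qquad \dot\rho(t_f)=-\dot\rho(0)=\frac{\dot S_f-1}{S_f}.
\end{equation}
The Wronskian $\dot S\rho-S\dot\rho$ has zero derivative and equals one at
$t=0$, so $\dot\sigma=\rho^{-2}$. Thus $\sigma$ increases from $0$ to $S_f$
while $y$ goes from $u_0$ to $u_f$.

\paragraph*{The identity.}
Substituting $u=\rho y$ and $-k\rho=\ddot\rho$ gives
\begin{equation}\label{eq:jacobi}
\dot u^2-ku^2=\rho^2\dot y^2+\frac{\ed}{\ed t}\big(\rho\dot\rho\,y^2\big).
\end{equation}
Moreover, $\rho^2\dot y^2\,\ed t=(\ed y/\ed\sigma)^2\,\ed\sigma$. Integrating
Eq.~\eqref{eq:jacobi} with the help of Eq.~\eqref{eq:ends}, we obtain
\begin{equation}\label{eq:free}
2\xi A[u]=\int_0^{S_f}\!\ed\sigma\Big(\frac{\ed y}{\ed\sigma}\Big)^2
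+\frac{\dot S_f-1}{S_f}\,(u_0^2+u_f^2).
\end{equation}
This is free motion between the original endpoints, for a time $S_f$. Its mean
velocity is $(u_f-u_0)/S_f$. Separating the mean from the deviation yields, for
every admissible path,
\begin{multline}\label{eq:main}
2\xi A[u]=\frac{\dot S_f\,(u_0^2+u_f^2)-2u_0u_f}{S_f}\\
+\int_0^{S_f}\!\ed\sigma\Big(\frac{\ed y}{\ed\sigma}-\frac{u_f-u_0}{S_f}\Big)^2 .
\end{multline}

\paragraph*{The solution.}
The last integral is nonnegative. It vanishes only on the straight line
$y=u_0+(u_f-u_0)\sigma/S_f$, which is therefore the unique global minimizer.
Multiplying by $\rho$, we find the optimal path, the protocol for $0<t<t_f$, and
the cost:
\begin{subequations}\label{eq:solution}
\begin{gather}
u^*(t)=\frac{u_0\,S(t_f-t)+u_f\,S(t)}{S_f},\\
\lambda^*(t)=u^*(t)+\tp\,\dot u^*(t),\\
\cost_{t_f}(u_f,u_0)=\frac{\dot S_f\,(u_0^2+u_f^2)-2u_0u_f}{2\xi S_f}+V(u_f).
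\label{eq:C}
\end{gather}
\end{subequations}
With Eq.~\eqref{eq:S}, these are the three sets of formulas of Ref.~\cite{MMBL}.
The protocol jumps at an end whenever the value $\lambda_0$ or $\lambda_f$ of
Sec.~\ref{sec:model} differs from the corresponding limit,
\begin{align}
\lambda^*(0^+)&=u_0+\tp(u_f-\dot S_fu_0)/S_f,\nonumber\\
\lambda^*(t_f^-)&=u_f+\tp(\dot S_fu_f-u_0)/S_f .
\end{align}

\paragraph*{Elliptic instability.}
Now let $k>0$ and $t_f\ge\tin$. Adding a multiple of $\phi=\sin(\pi t/t_f)$ to a
path preserves its endpoints, and
\begin{multline}
A[u+a\phi]=A[u]+\frac a\xi\int_0^{t_f}\!\ed t\,(\dot u\dot\phi-ku\phi)\\
+\frac{a^2t_f}{4\xi}\Big(\frac{\pi^2}{t_f^2}-k\Big).
\end{multline}
For $t_f>\tin$, the coefficient of $a^2$ is negative, so $A$ is unbounded below
for all endpoints. For $t_f=\tin$, that coefficient vanishes and the integral
equals $[u\dot\phi]_0^{t_f}=-(u_0+u_f)/\tauc$. Then $A$ is unbounded below
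whenever $u_f\ne-u_0$.\footnote{For $t_f=\tin$ and $u_f=-u_0$, the minimum of $A$
is zero. Equation~\eqref{eq:main}, applied with $0<k'<k$ in place of $k$, gives
$\int\ed t\,(\dot u^2-k'u^2)\ge0$. Letting $k'\to k$ shows that $A\ge0$, and
$u_0\cos(t/\tauc)$ attains this bound.} In both cases the cost with a free
endpoint is unbounded below, which completes the proof of (ii).

% =========================================================
\section{Transition in the Optimal Strategy}
\label{sec:transition}
% =========================================================

For $t_f<\tin$, it remains to minimize over a single number,
$\cost^*_{t_f}(u_0)=\inf_{u_f}\cost_{t_f}(u_f,u_0)$. Equation~\eqref{eq:C} is a
Landau function in an external field,
\begin{equation}\label{eq:landau}
\cost_{t_f}(x,u_0)=f(x)-hx+\tfrac12Ku_0^2,
\end{equation}
with
\begin{equation}
f(x)=V(x)+\tfrac12Kx^2,\quad K=\frac{\dot S_f}{\xi S_f},\quad h=\frac{u_0}{\xi S_f}.
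\end{equation}
In this section $V$ is smooth and even.

\subsection{Critical times}

Since $\ddot S=-kS$ and $\dot S^2+kS^2=1$,
\begin{equation}\label{eq:Kdot}
\frac{\ed K}{\ed t_f}=-(\zeta+\xi K^2)=-\frac1{\xi S_f^2}<0 .
\end{equation}
As $t_f$ runs through $(0,\tin)$, the stiffness $K$ falls from $+\infty$ to $0$,
$1/(\xi\tauc)$, or $-\infty$, for $\eta=0$, $-1$, or $1$, respectively.

Let $u_0=0$ and $\Kc=-V''(0)$, so that $f''(0)=K-\Kc$. The optimal path $u^*$ is
proportional to $u_f$, and no path with the same endpoint costs less. Hence zero
control is a strict local minimum for $K>\Kc$, and is not a local minimum for
$K<\Kc$. The change occurs at the unique solution of $K(\tc)=\Kc$:
\begin{equation}\label{eq:tcs}
\tc=\begin{cases}
1/(\xi\Kc),&\eta=0,\ \ \Kc>0,\\
\tauc\arccoth(\xi\tauc\Kc),&\eta=-1,\ \ \xi\tauc\Kc>1,\\
\tauc\arccot(\xi\tauc\Kc),&\eta=1,\ \ \text{any }\Kc .
\end{cases}
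\end{equation}
Here $\arccot$ takes values in $(0,\pi)$. If the inequality in the first or
second line fails, then $K>\Kc$ for all durations, and zero control stays
locally optimal.

\subsection{Order parameter and kink}
\label{sec:kink}

Suppose that $\tc$ exists and that $V_4\equiv V^{(4)}(0)>0$. Let $R$ be $V$
minus its second-order Taylor polynomial at the origin. Then
\begin{equation}\label{eq:f}
f(x)=V(0)-\tfrac12\epsilon x^2+R(x),\qquad \epsilon=\Kc-K,
\end{equation}
and $\epsilon$ has the sign of $t_f-\tc$.

\paragraph*{Mean-field exponent.}
We have $f'(x)=x[R'(x)/x-\epsilon]$. The function $R'(x)/x=V_4x^2/6+O(x^4)$ has
derivative $V_4x/3+O(x^3)$, so it increases strictly on some interval
$(0,\delta]$. For small $\epsilon>0$, therefore, $f'$ changes sign exactly once
on this interval, from negative to positive, at a point $x_*$ with
$x_*^2\sim6\epsilon/V_4$. By Eq.~\eqref{eq:Kdot}, the two local minima $\pm x_*$
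obey
\begin{equation}\label{eq:exponent}
x_*^2\sim\frac{6(\zeta+\xi\Kc^2)}{V_4}\,(t_f-\tc),\qquad t_f\to\tc^+ .
\end{equation}
The prefactor is positive, so the exponent is $1/2$ in every class.

\paragraph*{Global optimality.}
Derivatives at the origin cannot decide whether these minima are global. If $R$
is negative somewhere, as for $R=x^4-3x^6+x^8$, then Eq.~\eqref{eq:f} shows that
zero control is beaten already before $\tc$. So $R\ge0$ is necessary. We assume
the strict version
\begin{equation}\label{eq:G}
\inf_{|x|\ge\delta}\frac{R(x)}{x^2}>0\qquad\text{for every }\delta>0 .
\end{equation}
It holds for the double well at any noise level, where
$R=V_0x^4/(4x_\mathrm{m}^4)$. For $\epsilon\le0$, Eq.~\eqref{eq:f} then shows that
$0$ is the only global minimizer. For small $\epsilon>0$, it shows that $f$
exceeds $f(0)$ outside $[-\delta,\delta]$ and grows at least quadratically. The
global minimizers are then exactly $\pm x_*$.

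\paragraph*{Smoothness before the transition.}
Let $\epsilon<0$. Since $R\ge0$, the minimizers of $f(x)-hx$ exist and lie in
$|x|\le2|h/\epsilon|$. For small $h$, we have $f''>0$ on this interval. The
minimizer is thus unique, and it is smooth in $h$ by the implicit function
theorem. Hence $\cost^*_{t_f}$ is smooth near $u_0=0$.

\paragraph*{Kink after the transition.}
Let $\epsilon>0$ and suppose that $f(x)/|x|\to\infty$ as $|x|\to\infty$. We have
just seen that this holds for small $\epsilon$. If $V(x)/x^2\to\infty$, it holds
for all $t_f<\tin$. Let $x_*$ now denote the largest minimizer of $f$, which is
positive because $f$ is even and $f''(0)<0$. Put $m(h)=\min_x[f(x)-hx]$, and let
$x_h$ attain this minimum. Using each of $x_h$ and $x_*$ as a trial point for
the other problem gives the usual envelope bounds,
\begin{equation}\label{eq:sandwich}
-hx_h\le m(h)-m(0)\le-hx_* .
\end{equation}
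For $h>0$, they imply $x_h\ge x_*$. As $h\to0^+$, the points $x_h$ stay bounded
and can accumulate only at minimizers of $f$, so $x_h\to x_*$. By symmetry, the
optimal endpoint jumps from $-x_*$ to $x_*$ at $u_0=0$, and
Eq.~\eqref{eq:sandwich} gives
\begin{equation}
\cost^*_{t_f}(u_0)=\cost^*_{t_f}(0)-\frac{x_*}{\xi S_f}\,|u_0|+o(u_0).
\end{equation}
This completes the proof of (iii).

For the double well there are no other singularities. Indeed, suppose that
$V'''>0$ for $x>0$ and $V(x)/x^2\to\infty$. Before the transition,
$f''\ge|\epsilon|$ everywhere. At any duration, a minimizer for $h>0$ is
positive, since $f$ is even and $f'(0)=0$. As $f'$ is strictly convex on
$[0,\infty)$, the equation $f'=h$ has only one positive root, and $f''>0$ there.
The optimal endpoint is therefore unique and smooth away from the line $u_0=0$,
$t_f\ge\tc$.

% =========================================================
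\section{Connection to Relaxation}
\label{sec:mapping}
% =========================================================

A particle is equilibrated in a potential $\Veq$ and then released into the trap
$\kq x^2/2$, with $\kq\ge0$. As in Ref.~\cite{MMBL}, its weak-noise rate function
is defined through the Onsager--Machlup action~\cite{Ons53}. It is
$\rate^*_{t_f}(x_f)=\inf_{x_0}\rate_{t_f}(x_f,x_0)$, where
\begin{equation}\label{eq:OM}
\rate_{t_f}(x_f,x_0)=\Veq(x_0)
+\min\int_0^{t_f}\!\ed t\,\frac\gamma4\Big(\dot x+\frac{\kq}\gamma x\Big)^2
\end{equation}
and the minimum is over paths from $x_0$ to $x_f$.

\paragraph*{Parabolic and hyperbolic classes.}
Given a control problem with $\zeta\le0$, set
\begin{equation}\label{eq:match}
s=\frac2{\gamma\xi},\qquad \kq=2\sqrt{-\zeta/\xi},
\end{equation}
and choose $\Veq(x)=V(x)+\kq x^2/4$. Every pair $(\kq,\Veq)$ arises in this way.
Substitute $x(t)=u(t')$ with $t'=s(t_f-t)$, so that $u$ runs from $x_f$ to $x_0$.
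The cross term in Eq.~\eqref{eq:OM} integrates to $\kq(x_f^2-x_0^2)/4$. The other
two terms become
\begin{equation}
\int_0^{st_f}\!\ed t'\Big[\frac{\gamma s}4\dot u^2+\frac{\kq^2}{4\gamma s}u^2\Big]
=\int_0^{st_f}\!\ed t'\Big[\frac{\dot u^2}{2\xi}-\frac\zeta2u^2\Big],
\end{equation}
which is $A[u]$ for the duration $st_f$. The two functionals thus agree path by
path, up to endpoint terms. Minimizing gives
\begin{subequations}
\begin{align}
\rate_{t_f}(x_f,x_0)&=\cost_{st_f}(x_0,x_f)+\tfrac14\kq x_f^2,\\
\rate^*_{t_f}(x_f)&=\cost^*_{st_f}(x_f)+\tfrac14\kq x_f^2 .
\end{align}
\end{subequations}
For the mean work, $s=4$ and $\kq=0$.

The results of Sec.~\ref{sec:transition} now carry over under the same
hypotheses, because a quadratic shift does not change $R$. For smooth even
$\Veq$, insert $\Kc=\kq/2-\Veq''(0)$ into Eq.~\eqref{eq:tcs}. A critical time
exists exactly when $\Veq''(0)<0$, and it equals
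\begin{equation}
\frac{\tc}s=\frac\gamma{2\kq}\log\Big(1+\frac{\kq}{|\Veq''(0)|}\Big).
\end{equation}
For $\kq=0$, the right-hand side is read as its limit $\gamma/(2|\Veq''(0)|)$.

\paragraph*{Elliptic class.}
Suppose that, for some constant $s>0$ and all $t$ in an open interval,
$\cost_{st}(x_0,x_f)$ and $\rate_t(x_f,x_0)$ differ only by terms that each
involve a single endpoint. By the above with $s=1$, the function $\rate_t$ is, up
to such terms, the cost~\eqref{eq:C} with $\xi_R=2/\gamma$ and
$k_R=-\kq^2/\gamma^2$. Let $S_R$ be the corresponding function~\eqref{eq:S}.
Comparing the coefficients of $x_0x_f$ gives $\xi S(st)=\xi_RS_R(t)$.
Differentiating twice gives $s^2k=k_R\le0$. This excludes the elliptic class and
completes the proof of (iv).

% =========================================================
\section{Discussion}
\label{sec:discussion}
% =========================================================

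\paragraph*{Role of the scale factor.}
Any positive solution of $\ddot\rho=-k\rho$ would satisfy
Eq.~\eqref{eq:jacobi}. Niederer's factor $\cos(t/\tauc)$, taken from the start of
the protocol, rescales the final position and vanishes at $\tin/2$. The function
$S$ itself vanishes at $t=0$. The symmetric combination in
Eq.~\eqref{eq:change} has neither defect. It remains positive for all
$t_f<\tin$, so the identity holds on exactly the range of durations for which
every pair of endpoints has a minimizer.

\paragraph*{Nonuniform clocks.}
The obstruction in (iv) concerns uniform rescalings of time. At a fixed duration
$t_f<\tin$, Eq.~\eqref{eq:free} relates \emph{every} class to free diffusion over
a time $\gamma\xi S_f/2$. The initial potential is $V(x)+\beta x^2$, with
$\beta=(\dot S_f-1)/(2\xi S_f)$, and it is confining if $V(x)/x^2\to\infty$. For
$k\ne0$, this potential depends on $t_f$, and the two durations are not
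proportional. There is thus no conflict with (iv).

\paragraph*{Scope.}
Our statements are exact for the linear-quadratic model of
Sec.~\ref{sec:model}. We do not estimate the error made in linearizing a
nonlinear system. The experiments of Ref.~\cite{MMBL}, and the finite-noise
fluctuations measured in them, are also outside the scope of this paper.

% =========================================================
\section{Conclusion}
\label{sec:conclusion}
% =========================================================

Below the instability time, a one-dimensional linear-quadratic control problem
is free motion between the same endpoints, measured on a different clock. The
resulting identity~\eqref{eq:main} gives the optimal protocols and costs of all
three classes, together with their global optimality. The control transition
then reduces to minimizing a function of one variable, and the link to
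relaxation reduces to a substitution in the action.

\appendix

% =========================================================
\section{Obstacles without reflection symmetry}
% =========================================================

Here we extend Sec.~\ref{sec:transition} to a smooth $V$ that need not be even.
At a minimum of $f(x)-hx$ with vanishing curvature, the third derivative must
vanish too. So let $V'''(\xc)=0$, and assume that $V_4\equiv V^{(4)}(\xc)>0$. Put
$\Kc=-V''(\xc)$, and suppose that $\tc$ in Eq.~\eqref{eq:tcs} exists. Let $R(z)$
be $V(\xc+z)$ minus its second-order Taylor polynomial in $z$. Up to terms
independent of $z$, Eq.~\eqref{eq:landau} reads
\begin{equation}
g(z)=R(z)-\tfrac12\epsilon z^2-jz,
\end{equation}
with $\epsilon=\Kc-K$ and $j=h-V'(\xc)-K\xc$. The pair $(\epsilon,j)$ is a smooth
coordinate system near the critical point $\epsilon=j=0$, which lies at
\begin{equation}
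t_f=\tc,\qquad u_0=\xi S(\tc)\,[V'(\xc)+\Kc\xc].
\end{equation}

We minimize $g$ on an interval $I=[-\delta,\delta]$ on which $R^{(4)}>0$. There
$R''$ is strictly convex with minimum $R''(0)=0$, and $R>0$ except at $z=0$. The
minimizers on $I$ therefore tend to $0$ as $(\epsilon,j)\to0$. If $R$ satisfies
Eq.~\eqref{eq:G}, then $g>g(0)$ outside $I$ for small $(\epsilon,j)$, so these
minimizers are global.

\paragraph*{First-order line.}
For $\epsilon<0$ we have $g''>0$ on $I$, and the minimizer is unique and smooth.
For small $\epsilon>0$, we have $g''<0$ exactly on an interval $(a_-,a_+)$ around
$0$, which contains no minimizer. On each of $[-\delta,a_-]$ and $[a_+,\delta]$,
$g$ is strictly convex. Call its minima there $m_-$ and $m_+$.

The difference $m_+-m_-$ is continuous and strictly decreasing in $j$, because
$z$ has opposite signs on the two intervals. For the $j$ that makes
$g'(a_-)=0$, the function $g$ decreases strictly on $[-\delta,a_+]$, so
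$m_+<m_-$. Likewise, $m_+>m_-$ for the $j$ that makes $g'(a_+)=0$. Both values of
$j$ tend to zero with $\epsilon$. Hence $m_+=m_-$ on a single curve
$j(\epsilon)$, which ends at the critical point. On this curve there are exactly
two minimizers, $z_-<0<z_+$. Across it the optimal endpoint jumps, and the cost
has a kink by the argument of Eq.~\eqref{eq:sandwich}.

\paragraph*{Exponent.}
Write $z_\pm=c\pm d$, so that $|c|<d\to0$ as $\epsilon\to0$. Integration by parts
turns the conditions $g'(z_\pm)=0$ and $g(z_+)=g(z_-)$ into
\begin{align}
\int_{-1}^1\!\ed r\,(1-r^2)\,g'''(c+rd)&=0,\nonumber\\
\int_{-1}^1\!\ed r\,g''(c+rd)&=0 .
\end{align}
Since $g'''(z)=V_4z+O(z^2)$, the first equation gives $c=O(d^2)$. The second then
gives $\epsilon=V_4d^2/6+O(d^3)$. Thus half the jump, $d$, obeys
Eq.~\eqref{eq:exponent} in place of $x_*$.

\begin{thebibliography}{99}

\bibitem{Sch07}
T. Schmiedl and U. Seifert, Optimal finite-time processes in stochastic
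thermodynamics, Phys. Rev. Lett. \textbf{98}, 108301 (2007).

\bibitem{Kap05}
H. J. Kappen, Path integrals and symmetry breaking for optimal control theory,
J. Stat. Mech. (2005) P11011.

\bibitem{Letter}
J. Meibohm, S. Monter, S. A. M. Loos, and C. Bechinger, Finite-time transitions
in optimal control and non-equilibrium relaxation, arXiv:2604.25798.

\bibitem{Red12}
F. Redig and F. Wang, Gibbs-non-Gibbs transitions via large deviations:
computable examples, arXiv:1202.4343.

\bibitem{Hol13}
F. den Hollander, F. Redig, and W. van Zuijlen, Gibbs-non-Gibbs dynamical
transitions for mean-field interacting Brownian motions, arXiv:1312.3438.

\bibitem{Mei22}
J. Meibohm and M. Esposito, Finite-time dynamical phase transition in
nonequilibrium relaxation, Phys. Rev. Lett. \textbf{128}, 110603 (2022).

\bibitem{MMBL}
J. Meibohm, S. Monter, C. Bechinger, and S. A. M. Loos, Equivalence classes of
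finite-time transitions in optimal control and non-equilibrium relaxation,
arXiv:2609.03862.

\bibitem{Joi25}
C. Join, E. Delaleau, and M. Fliess, Time-invariant linear quadratic regulators:
A new look, arXiv:2512.10641.

\bibitem{Gel63}
I. M. Gelfand and S. V. Fomin, \emph{Calculus of Variations} (Prentice-Hall,
Englewood Cliffs, 1963), Chap.~5.

\bibitem{Mor21}
M. Moriconi, Condition for minimal harmonic oscillator action, arXiv:2104.07475.

\bibitem{Agr13}
A. Agrachev, L. Rizzi, and P. Silveira, On conjugate times of LQ optimal control
problems, arXiv:1311.2009.

\bibitem{Nie73}
U. Niederer, The maximal kinematical invariance group of the harmonic
oscillator, Helv. Phys. Acta \textbf{46}, 191 (1973).

\bibitem{Arn83}
V. I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential
Equations} (Springer, New York, 1983).

\bibitem{Zha21}
Q.-L. Zhao, P.-M. Zhang, and P. A. Horvathy, Time-dependent conformal
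transformations and the propagator for quadratic systems, arXiv:2105.07374.

\bibitem{Alc26}
A. Alcala and M. S. Plyushchay, The free particle--oscillator--inverted
oscillator triangle: Conformal bridges, metaplectic rotations and
$\mathfrak{osp}(1|2)$ structure, arXiv:2605.09947.

\bibitem{Lei67}
G. Leitmann, A note on absolute extrema of certain integrals, Int. J. Non-Linear
Mech. \textbf{2}, 55 (1967).

\bibitem{Sil06}
C. J. Silva and D. F. M. Torres, Absolute extrema of invariant optimal control
problems, arXiv:math/0608381.

\bibitem{Wil36}
J. Williamson, On the algebraic problem concerning the normal forms of linear
dynamical systems, Am. J. Math. \textbf{58}, 141 (1936).

\bibitem{Ons53}
L. Onsager and S. Machlup, Fluctuations and irreversible processes, Phys. Rev.
\textbf{91}, 1505 (1953).

\end{thebibliography}

\end{document}
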